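\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\op}{\mathrm{op}}

\title{\bf Fourth-Moment Theorems for the Eigenvalue Fluctuations\\ of Sums of Matrix-Valued Multiple Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F_N$ be a normalized sum of two multiple integrals with respect to $N\times N$ Hermitian Brownian motion, with mirror symmetric kernels whose orders are fixed and of opposite parity. We show that the excess of $\Var\Tr F_N^2$ over its Gaussian value controls the distance of every joint cumulant of polynomial eigenvalue statistics from its Gaussian value, on the natural scale and uniformly in $N$ and in the kernels. As $N\to\infty$, the eigenvalues have GUE fluctuations, apart from the variance of the trace, if and only if $\Var\Tr F_N^2\to2$. The free fourth-moment condition implies this when both kernels are cyclically symmetric, but not in general. What is missing is the vanishing of internal contractions, of the kind that form the remainder in a recent Wasserstein bound of Chen and Li. Without cyclic symmetry, the free fourth-moment condition still forces the GUE covariance between two Chebyshev modes once one of them lies above an explicit threshold. The threshold is optimal when the higher order is at least three.
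\end{abstract}

\section{Introduction}

A fourth-moment theorem replaces the infinitely many conditions of the method of moments by a single one. The first is due to Nualart and Peccati \cite{NP05}. For variables $Z_n$ of unit variance in a fixed Wiener chaos, they proved the equivalence of:
\begin{enumerate}
\item $\E[Z_n^4]\to3$;
\item $Z_n$ converges in law to $\mathcal N(0,1)$.
\end{enumerate}
Peccati and Tudor \cite{PT05} treated vectors, and Nourdin and Rosi\'nski \cite{NR14} bounded the distance from such a vector $Z$ to the corresponding Gaussian vector $G$ in terms of $\E|Z|^4-\E|G|^4$. Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS25} extended the scalar theorem to sums of two chaoses of opposite parity.

In free probability the Gaussian law is replaced by the semicircular law, and the relevant quantity for a centered variable is $\kappa_4(F)=\tau(F^4)-2\tau(F^2)^2$. Kemp, Nourdin, Peccati and Speicher \cite{KNPS12} proved the fourth-moment theorem for Wigner integrals $I_q^S(f)$ with mirror symmetric kernels, that is, $f(t_1,\dots,t_q)=\overline{f(t_q,\dots,t_1)}$. Rates were obtained by Bourguin and Campese \cite{BC17} for fully symmetric kernels and by C\'ebron \cite{Ceb21} in general. Kemp and Miyagawa \cite{KM25} proved the theorem in the following setting, which we keep throughout.

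\medskip
\noindent\textbf{Standing assumptions.} The integers $q>r\ge1$ have opposite parity. The kernels $f\in L^2(\R_+^q)$ and $g\in L^2(\R_+^r)$ are mirror symmetric, and $\|f\|_2^2+\|g\|_2^2=1$. We put $X=I_q^S(f)$, $Y=I_r^S(g)$ and $F=X+Y$. One kernel may be zero, so a single chaos is included.
\medskip

Recently Chen and Li \cite{CL26} proved that, for a standard semicircular variable $S$,
\[
W_2(F,S)^2\le C_{q,r}\,\kappa_4(F)^{1/2}+\cR_{q,r}(f,g),\qquad
\cR_{q,r}(f,g)=\sum_{j=1}^{q-r-1}\|D_j(f,g)\|_2^2 .
\]
Here, with $x\in\R_+^j$ and $y\in\R_+^{q-r-j}$,
\[
D_j(f,g)(x,y)=\int_{\R_+^r}f(x,t,y)\,\overline{g(t)}\,dt .
\]
They removed the remainder when $f$ is cyclically symmetric, that is, invariant under cyclic shifts of its variables. In general the remainder need not tend to zero with $\kappa_4(F)$ (Example \ref{ex}), although by \cite{KM25} the law of $F$ then becomes semicircular anyway. This leads to the question studied here.
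\begin{quote}
\emph{What do the internal contractions measure, and is there a limit theorem for which their vanishing is necessary?}
\end{quote}
We find the answer in the eigenvalue fluctuations of the random matrices that approximate $F$.

Let $I^N_q$ be the multiple integral with respect to $N\times N$ Hermitian Brownian motion (Section \ref{s:diag}), and put
\[
X_N=I_q^N(f),\qquad Y_N=I_r^N(g),\qquad F_N=X_N+Y_N .
\]
Let $G_N$ be the centered Gaussian Hermitian matrix with the same covariance as $F_N$, and define
\[
\Delta_N=\Var\Tr F_N^2-\Var\Tr G_N^2 .
\]
For $N=1$ this is the classical fourth cumulant. For large $N$ we have $\Var\Tr G_N^2=2+O(N^{-2})$.

Let $h\in L^2(\R_+^p)$, and let $A$ be a nonempty proper subset of $\{1,\dots,p\}$. Write $h_A$ for the operator with kernel $h(t_A,t_{A^c})$ and $\|h\|_A$ for its Schatten $4$-norm. Thus $\|h\|_A^2$ is the $L^2$ norm of the contraction of $h$ with $\bar h$ along $A$. Let $\nu(A)$ be the number of arcs of $A$ when $1,\dots,p$ are placed on a circle, and set
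\[
\cE_N(h)=\sum_A N^{2-2\nu(A)}\|h\|_A^4,\qquad
\cE_\infty(h)=\sum_{\nu(A)=1}\|h\|_A^4 .
\]
We write $c_m$ for classical joint cumulants. Constants $C$, including those implicit in $O(\cdot)$, depend only on $q,r$ and on the polynomials involved, and never on $N$, $f$ or $g$. Our main result follows.

\begin{theorem}\label{main}
Under the standing assumptions, $\Delta_N\ge0$. For all $N\ge1$, $m\ge1$ and polynomials $P_1,\dots,P_m$,
\begin{equation}\label{eq:main}
N^{m-2}\Big|c_m\big(\Tr P_1(F_N),\dots,\Tr P_m(F_N)\big)-c_m\big(\Tr P_1(G_N),\dots,\Tr P_m(G_N)\big)\Big|\le C\Delta_N^{\theta}.
\end{equation}
Here $\theta=\frac12$ if $r$ does not divide $q$ or if one of the kernels is zero, and $\theta=\frac14$ otherwise. Moreover, for $N\ge2\,q!$ and $\cE=\cE_N(f)+\cE_N(g)$,
\begin{equation}\label{eq:two}
C^{-1}\cE\le\Delta_N\le C\cE^{1/2},
\end{equation}
and $\Delta_N\le C\cE$ if one of the kernels is zero.
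\end{theorem}

The factor $N^{m-2}$ makes each of the two cumulants in \eqref{eq:main} bounded. The exponent $\frac12$ cannot be increased (Remark \ref{rem:sharp}); we make no such claim for $\frac14$.

Call $\varphi:\R\to\R$ \emph{admissible} if it is $C^1$ and $\varphi'$ has at most polynomial growth. For $k\ge1$, define the Chebyshev polynomials $T_k$ and the coefficients $\hat\varphi_k$ by
\[
T_k(2\cos t)=2\cos kt,\qquad \hat\varphi_k=\frac1\pi\int_0^\pi\varphi(2\cos t)\cos kt\,dt .
\]
For a GUE matrix $H$, Johansson \cite{Joh98} showed that $\Cov(\Tr T_k(H),\Tr T_l(H))\to k\delta_{kl}$, with Gaussian limits. For $h$ of order $p$, let $\cR^*(h)$ be the supremum of $\cR_{p,s}(h,h')$ over all $1\le s<p$, of either parity, and all mirror symmetric $h'$ of order $s$ and norm one. It is zero if $p\le2$.

\begin{corollary}\label{cor:clt}
Fix $q,r$, let $(f_n,g_n)$ satisfy the standing assumptions, and let $N_n\to\infty$. Denote the corresponding Wigner sum by $F^{(n)}$ and the corresponding $N_n\times N_n$ matrix by $\mathbf F_n$. Suppose that the sequence $\Var\Tr\mathbf F_n$, which is always bounded, has a limit $\beta$. The following are equivalent:
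\begin{enumerate}
\item $\Var\Tr\mathbf F_n^2\to2$;
\item for every admissible $\varphi$, in law,
\[
\Tr\varphi(\mathbf F_n)-\E\Tr\varphi(\mathbf F_n)\longrightarrow\mathcal N\Big(0,\ \beta\hat\varphi_1^2+\sum_{k\ge2}k\hat\varphi_k^2\Big);
\]
\item $\cE_\infty(f_n)+\cE_\infty(g_n)\to0$;
\item $\kappa_4(F^{(n)})\to0$ and $\cR^*(f_n)+\cR^*(g_n)\to0$.
\end{enumerate}
If both $f_n$ and $g_n$ are cyclically symmetric, these are also equivalent to $\kappa_4(F^{(n)})\to0$.
\end{corollary}

The next theorem identifies the remainder itself with a covariance. It also shows that internal contractions can disturb only finitely many modes.

\begin{theorem}\label{modes}
Under the standing assumptions the following hold for all $N$.

\emph{(a)} We have
\[
\big|\Cov(\Tr X_N^2,\Tr Y_N^2)-2\cR_{q,r}(f,g)\big|\le C\big(\kappa_4(F)+\cE_\infty(g)\big)^{1/2}+CN^{-2}.
\]
The term $\cE_\infty(g)$ can be omitted if $r\le2$ or if $g$ is cyclically symmetric.

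\emph{(b)} Let $K=\max\{2,\,2\lfloor (q-2)/r\rfloor\}$, or $K=2$ if one of the kernels is zero. If $k,l\ge1$ and $\max(k,l)>K$, then
\begin{equation}\label{eq:modes}
\big|\Cov\big(\Tr T_k(F_N),\Tr T_l(F_N)\big)-k\delta_{kl}\big|\le C\big(\kappa_4(F)^{1/4}+N^{-2}\big).
\end{equation}
For $q\ge3$, neither value of $K$ can be lowered in this statement.
\end{theorem}

\begin{corollary}\label{cor:high}
Let $\mathbf F_n$ be as in Corollary \ref{cor:clt}, without the assumption on $\Var\Tr\mathbf F_n$, and suppose that $\kappa_4(F^{(n)})\to0$. If $\varphi$ is admissible and $\hat\varphi_1=\dots=\hat\varphi_K=0$, then $\Tr\varphi(\mathbf F_n)-\E\Tr\varphi(\mathbf F_n)$ converges in law to $\mathcal N(0,\sum_{k>K}k\hat\varphi_k^2)$.
\end{corollary}

To our knowledge these results are new even for a single chaos. The free theorems quoted above concern only the limiting eigenvalue distribution. The number $\Delta_N$ is the Nourdin--Rosi\'nski quantity for the $N^2$ coordinates of $F_N$, but their bounds involve derivatives of the test function, which for unnormalized traces grow with $N$. For a fixed polynomial in finitely many GUE matrices, Gaussian fluctuations are well known \cite{CD01,Gui02}; see \cite{CN26} for recent expansions. Mingo and Speicher \cite{MS06} described their covariance, which depends on the polynomial, by a cyclic Fock space. What is new here is that one number decides when this covariance is that of the GUE, and that the same number controls the cumulants of all orders.

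Section 2 collects notation and known results. Theorem \ref{main} is proved in Section 3, and the two bounds of Theorem \ref{modes} in Section 4. Section 5 passes to $C^1$ test functions, proves the corollaries, and shows by an example that $K$ is optimal.

\section{Notation and Basic Facts}

\subsection{Wiener and Wigner chaos}

We use the notation $h_A$ and $\|h\|_A$ for tensors over any Hilbert spaces. We have $\|h\|_A=\|h\|_{A^c}$ and
\begin{equation}\label{eq:op}
\|h_A\|_{\op}\le\|h\|_A\le\|h_A\|_{\op}^{1/2}\|h\|_2^{1/2}.
\end{equation}
For mirror symmetric $h$ of order $p$, the fourth-moment formula of \cite{KNPS12} reads
\begin{equation}\label{eq:k4}
\kappa_4(I_p^S(h))=\sum_{j=1}^{p-1}\|h\|_{\{1,\dots,j\}}^4 .
\end{equation}
Every arc is a rotation of an initial segment. Hence
\begin{equation}\label{eq:cyc}
\cE_\infty(h)=p\,\kappa_4(I_p^S(h))\quad\text{if $h$ is cyclically symmetric or $p\le2$.}
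\end{equation}
By \cite[Lemma 3.1]{KM25} and its proof, $\kappa_4(F)-\kappa_4(X)-\kappa_4(Y)$ lies between $0$ and $8\sum_{l=1}^r\|f\stackrel{l}{\frown}g\|_2^2$, where $\stackrel{l}{\frown}$ is the usual nested contraction. Since $\|f\stackrel{l}{\frown}g\|_2\le\|f\|_{\{1,\dots,q-l\}}$, this gives
\begin{equation}\label{eq:km}
\kappa_4(X)+\kappa_4(Y)\le\kappa_4(F)\le C\big(\kappa_4(X)+\kappa_4(Y)\big)^{1/2}.
\end{equation}

We need two facts about real multiple Wiener--It\^o integrals $U,U'$ with symmetric kernels $\phi,\phi'$. If both have order $p$, the computation leading to \cite[(3.6)]{NR14} gives
\begin{equation}\label{eq:nr}
\sum_{l=1}^{p-1}\|\phi\otimes_l\phi'\|^2\le c_4(U,U,U',U')\le C\sum_{l=1}^{p-1}\|\phi\otimes_l\phi'\|^2 .
\end{equation}
If their orders have opposite parity, then by \cite[proof of Theorem 1.1]{BKS25}
\begin{equation}\label{eq:bks}
c_4(U+U')=c_4(U)+c_4(U')+6\Cov(U^2,U'^2)\ge c_4(U)+c_4(U').
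\end{equation}

\subsection{Matrix-valued integrals and diagrams}\label{s:diag}

Write $\tr=N^{-1}\Tr$. Let $(E_a)_{a\le N^2}$ be an orthonormal basis of the Hermitian matrices for the inner product $\Tr(AB)$. In terms of matrix units,
\begin{equation}\label{eq:flip}
\sum_aE_a\otimes E_a=\sum_{i,j}e_{ij}\otimes e_{ji}.
\end{equation}
Hermitian Brownian motion is $M_t=N^{-1/2}\sum_aB^a_tE_a$, where the $B^a$ are independent standard Brownian motions. Then $H=M_1$ is a GUE matrix. Using multiple Wiener--It\^o integrals, define
\[
I_p^N(h)=N^{-p/2}\sum_{a_1,\dots,a_p}E_{a_1}\cdots E_{a_p}\int h(t_1,\dots,t_p)\,dB^{a_1}_{t_1}\cdots dB^{a_p}_{t_p}.
\]
This matrix is Hermitian when $h$ is mirror symmetric. The matrix $F_N$ is centered, and its law is invariant under unitary conjugation.

Consider finitely many vertices $v$, each carrying a kernel $h_v$ of order $p_v$ and legs numbered $1,\dots,p_v$. A \emph{diagram} $\pi$ is a pairing of the legs in which no pair lies within one vertex. We regard it as a loopless multigraph with the legs in cyclic order around each vertex. Its \emph{value} $V_\pi$ is the integral of $\prod_vh_v$ with paired variables identified.

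By the Cauchy--Schwarz inequality, any set of vertices can be \emph{merged}: integrating out the edges among them gives one kernel, whose norm is at most the product of their norms. In particular $|V_\pi|\le\prod_v\|h_v\|_2$, as in \cite{KNPS12,NR14}. A vertex is \emph{branching} if it has at least two distinct neighbours, and a \emph{leaf} otherwise. We write $A_{v,x}$ for the set of legs of $v$ that lead to $x$.

The diagram formula for Wiener--It\^o integrals gives
\begin{equation}\label{eq:wick}
\E\prod_vI^N_{p_v}(h_v)_{i_vj_v}=\sum_\pi w_\pi V_\pi ,
\end{equation}
where $w_\pi$ is the contribution of $\pi$ to Wick's formula for $\E\prod_v(H^{p_v})_{i_vj_v}$. The joint cumulant of these entries is the sum over connected diagrams. The genus expansion for the GUE (see \cite{MS17}) therefore yields
\begin{equation}\label{eq:genus}
N^{m-2}c_m\big(\Tr F_N^{k_1},\dots,\Tr F_N^{k_m}\big)=\sum_\pi N^{-2\gamma(\pi)}V_\pi .
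\end{equation}
The sum runs over all choices of $f$ or $g$ at the $k_1+\dots+k_m$ vertices and over all diagrams that connect the $m$ traces. The integer $\gamma(\pi)\ge0$ is the genus of the map that has one vertex for each trace. We record three consequences.
\begin{itemize}
\item The legs of each kernel are consecutive around its trace. Pulling the kernels apart inside a small disc embeds the diagram in a surface of genus $\gamma(\pi)$, with the correct cyclic order at every vertex.
\item By Wick's formula for $G_N$, the cumulants of its traces are given by the terms of \eqref{eq:genus} in which all components have two vertices. These are the diagrams with no branching vertex.
\item The sum \eqref{eq:genus} is bounded, and the terms of positive genus contribute $O(N^{-2})$. For $m=1$, the terms of genus zero add up to $\tau(F^{k_1})$, by the moment formula of \cite{KNPS12}.
\end{itemize}

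Let $N\ge2$ and $\beta_N=\Var\Tr F_N=O(1)$. By unitary invariance, the covariance operator of $F_N$ equals $\beta_N/N$ on scalar matrices and a constant $\alpha_N/N$ on traceless ones. Since $\E\tr F_N^2=1+O(N^{-2})$, we have $\alpha_N=1+O(N^{-2})$. Thus we may take
\[
G_N=\sqrt{\alpha_N}\,\big(H-(\tr H)I\big)+\sqrt{\beta_N}\,(\tr H)I ,
\]
and $\Var\Tr G_N^2=2+O(N^{-2})$. For a real polynomial $P$ we have $\tr P'(H)=\hat P_1+O(N^{-1})$ in $L^4$. Taylor's formula then gives
\[
\Tr P(G_N)=\Tr P(H)+(\sqrt{\beta_N}-1)\hat P_1\Tr H+O(N^{-1})\quad\text{in }L^2 .
\]
With the GUE covariance this yields
\begin{equation}\label{eq:gauss}
\Var\Tr P(G_N)=\beta_N\hat P_1^2+\sum_{k\ge2}k\hat P_k^2+O(N^{-1}).
\end{equation}

\subsection{Second-order free cumulants}

The following result of Collins, Mingo, \'Sniady and Speicher is used only for Theorem \ref{modes}(b).

\begin{proposition}[{\cite[Theorems 2.6 and 2.12, Definition 2.10]{CMSS07}}]\label{cmss}
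Let $A=A_N$ be unitarily invariant random matrices. Suppose that the limits $\mu_k=\lim\E\tr A^k$ and $\mu_{k,l}=\lim\Cov(\Tr A^k,\Tr A^l)$ exist, and that all cumulants of three or more traces of powers tend to zero. For distinct indices put
\begin{align*}
\kappa_k&=\lim N^{k-1}c_k(A_{i_1i_2},\dots,A_{i_ki_1}),\\
\kappa_{k,l}&=\lim N^{k+l}c_{k+l}(A_{i_1i_2},\dots,A_{i_ki_1},A_{j_1j_2},\dots,A_{j_lj_1}).
\end{align*}
Then the $\kappa_k$ are the free cumulants of $(\mu_k)$. With $\mathcal G(x)=\sum_{k\ge0}\mu_kx^{-k-1}$, we have the identity of formal series
\[
\sum_{k,l\ge1}\frac{\mu_{k,l}}{x^{k+1}y^{l+1}}
=\mathcal G'(x)\mathcal G'(y)\Big(\sum_{i,j\ge1}\kappa_{i,j}\,\mathcal G(x)^{i-1}\mathcal G(y)^{j-1}+\frac1{(\mathcal G(x)-\mathcal G(y))^2}\Big)-\frac1{(x-y)^2}.
\]
In particular, each $\mu_{k,l}$ is a universal polynomial in finitely many of the $\kappa_i$ and $\kappa_{i,j}$.
\end{proposition}

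\section{Proof of Theorem \ref{main}}

We first show that $\Delta_N$ controls a contraction along $\nu$ arcs up to a factor $N^{2\nu-2}$. We then show that a diagram of genus $\gamma$ needs only contractions along at most $2\gamma+1$ arcs. The resulting loss is exactly offset by the weight $N^{-2\gamma}$.

For a mirror symmetric kernel $h$ of order $p\le q$, define $\Delta_N(h)$ in the same way as $\Delta_N$, with $I_p^N(h)$ in place of $F_N$.

\begin{lemma}\label{lem:var}
We have $\Delta_N\ge\Delta_N(f)+\Delta_N(g)$ and $0\le\Delta_N(h)\le C\cE_N(h)$. If $N\ge2\,p!$, then also $\cE_N(h)\le C\Delta_N(h)$.
\end{lemma}

\begin{proof}
Put $F_a=\Tr(E_aF_N)$, so that $\Tr F_N^2=\sum_aF_a^2$. If the $z_a$ are independent standard Gaussian variables, then
\[
\Delta_N=\sum_{a,b}c_4(F_a,F_a,F_b,F_b)=\frac13\,\E_z\Big[c_4\Big(\sum_az_aF_a\Big)\Big],
\]
where the last cumulant is computed for fixed $z$. The first assertion now follows from \eqref{eq:bks}.

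For the others we may assume $p\ge2$ and $h\ne0$. Let $\Phi_a\in(L^2(\R_+)\otimes M_N(\mathbb C))^{\otimes p}$ be the symmetric kernel of the real random variable $\Tr(E_aI_p^N(h))$. Put $\Phi=\sum_aE_a\otimes\Phi_a$, and number its factors $0,1,\dots,p$. For $A\subset\{1,\dots,p\}$ with $|A|=l$, we have $\|\Phi\|_A^4=\sum_{a,b}\|\Phi_a\otimes_l\Phi_b\|^2$. By \eqref{eq:nr},
\begin{equation}\label{eq:Phi}
\max_A\|\Phi\|_A^4\le\Delta_N(h)\le C\max_A\|\Phi\|_A^4 .
\end{equation}
Here and below $A$ ranges over the nonempty proper subsets of $\{1,\dots,p\}$. By \eqref{eq:flip},
\[
\Phi=\frac1{p!}\sum_{\sigma\in S_p}\sigma\Psi,\qquad
\Psi=N^{1/2}\,h\otimes\omega,\qquad
\omega=N^{-\frac{p+1}2}\sum_{i_0,\dots,i_p}e_{i_1i_0}\otimes e_{i_2i_1}\otimes\dots\otimes e_{i_0i_p},
\]
where $\sigma$ permutes the factors $1,\dots,p$ of both $h$ and $\omega$.

Let $b(A)$ be the number of maximal intervals of $A$ in the linear order. Exactly $2b(A)$ summation indices of the unit vector $\omega$ are shared between $A$ and the remaining factors. So $\omega_A$ has $N^{2b(A)}$ nonzero singular values, all equal to $N^{-b(A)}$, and
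\[
\|\Psi\|_A^4=N^{2-2b(A)}\|h\|_A^4 .
\]
Put $\rho=\max_A\|\Psi\|_A$. Since $\min\{b(A),b(A^c)\}=\nu(A)$, we have $\rho^4\le\cE_N(h)\le2^p\rho^4$. The triangle inequality gives $\|\Phi\|_A\le\rho$, which proves the upper bound for $\Delta_N(h)$.

For the lower bound we must rule out cancellation in the sum over $\sigma$. Choose $A$ with $\|\Psi\|_A=\rho$. Put $b=b(A)$ and $Q=\Psi_A\Psi_A^*\Psi_A$. Then $Q$ has Schatten $\frac43$-norm $\rho^3$, and $\langle\Psi_A,Q\rangle=\rho^4$.

Fix $\sigma\ne\mathrm{id}$ and let $\eta=\langle\sigma\omega,\omega\rangle$. Counting free indices gives $\eta=N^{k-p-1}$, where $k$ is the number of cycles of the commutator of $\sigma$ with the cycle $(0\,1\cdots p)$. This commutator is even. It is not the identity, because $\sigma$ fixes $0$ and so is not a power of that cycle. Therefore
\[
0<\eta\le N^{-2}.
\]
Let $B$ be the set of factors that $\sigma$ moves to $A$, and let $b'=b(B)$. Duality between the operator norm and the trace norm gives a second bound,
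\[
\eta\le\|(\sigma\omega)_A\|_{\op}\,\|\omega_A\|_{S_1}=N^{b-b'} .
\]
We have $\omega_A\omega_A^*\omega_A=N^{-2b}\omega_A$, $\|h\|_A=\rho N^{(b-1)/2}$ and $\|h\|_B\le\rho N^{(b'-1)/2}$. H\"older's inequality now gives
\[
|\langle(\sigma\Psi)_A,Q\rangle|\le N^{2-2b}\,\eta\,\|h\|_B\|h\|_A^3
\le\rho^4N^{(b'-b)/2}\eta\le\rho^4\eta^{1/2}\le\frac{\rho^4}N .
\]
Summing over $\sigma$, we obtain for $N\ge2\,p!$
\[
p!\,\|\Phi\|_A\,\rho^3\ge\rho^4\Big(1-\frac{p!}N\Big)\ge\frac{\rho^4}2 .
\]
Together with \eqref{eq:Phi}, this proves $\cE_N(h)\le C\Delta_N(h)$.
\end{proof}

\begin{lemma}\label{lem:top}
Let a diagram be embedded in a closed orientable surface of genus $\gamma$. Every branching vertex $v$ has at least two neighbours $x$ with $\nu(A_{v,x})\le2\gamma+1$.
\end{lemma}

\begin{proof}
Let $v$ have $d\ge2$ neighbours. Keep only $v$, its neighbours, and one edge from each arc of each set $A_{v,x}$. This leaves a connected bipartite ribbon graph of genus at most $\gamma$, with $d+1$ vertices and $\ell=\sum_x\nu(A_{v,x})$ edges.

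Consecutive edges at $v$ now lead to different neighbours, so no face has length two. Every face therefore has length at least four, and there are at most $\ell/2$ faces. Euler's formula gives $2-2\gamma\le d+1-\ell+\ell/2$, that is,
\[
\ell\le2d-2+4\gamma .
\]
If $d=2$, both sets have $\ell/2\le2\gamma+1$ arcs. If $d\ge3$ and the conclusion failed, then
\[
\ell\ge1+(d-1)(2\gamma+2)\ge2d-1+4\gamma ,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:val}
Let all kernels of a diagram $\pi$ have norm at most one.

\emph{(i)} If $A$ is a nonempty proper set of legs of $v$, and no vertex is joined to both $A$ and $A^c$, then $|V_\pi|\le\|h_v\|_A$.

\emph{(ii)} Let $u\ne v$ be branching vertices, let $x\ne v$ be a neighbour of $u$, and let $y\ne u$ be a neighbour of $v$. Then $|V_\pi|\le\|h_u\|_{A_{u,x}}\|h_v\|_{A_{v,y}}$.
\end{lemma}

\begin{proof}
(i) Merge the vertices joined to $A$ into one kernel. Merging this kernel with $v$ applies the operator $(h_v)_A$, or its transpose, to some of its variables. The result has norm at most $\|(h_v)_A\|_{\op}\le\|h_v\|_A$, and Cauchy--Schwarz finishes the proof.

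(ii) If $x\ne y$, merge $u$ with $x$ and $v$ with $y$, and argue as in (i) for each pair. If $x=y$, merge all vertices other than $u,v,x$ into one kernel $R$ with $\|R\|_2\le1$. Grouping the variables into blocks, some of which may be empty, we get
\[
V_\pi=\int h_x(t_1,t_2,t_3)\,h_u(t_1,t_4,t_5)\,h_v(t_2,t_4,t_6)\,R(t_3,t_5,t_6)\,dt_1\cdots dt_6 .
\]
For fixed $t_3$, let $W$ be the operator with kernel
\[
W(t_4,t_5;t_4',t_6)=\int h_u(t_1,t_4,t_5)\,h_x(t_1,t_2,t_3)\,h_v(t_2,t_4',t_6)\,dt_1dt_2 .
\]
By H\"older's inequality with $\frac14+\frac12+\frac14=1$, its trace norm is at most
\[
\|h_u\|_{A_{u,x}}\,\|h_x(\cdot,\cdot,t_3)\|_2\,\|h_v\|_{A_{v,x}} .
\]
The integral over $t_4,t_5,t_6$ is the trace of $W$ against the operator $\mathrm{Id}\otimes R(t_3,\cdot,\cdot)^{T}$, whose norm is at most $\|R(t_3,\cdot,\cdot)\|_2$. Apply Cauchy--Schwarz in $t_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
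Lemma \ref{lem:var} gives $\Delta_N\ge0$, the lower bound in \eqref{eq:two}, and the last assertion. For \eqref{eq:main} we may take the $P_j$ to be monomials. Its left side is then at most $\sum N^{-2\gamma(\pi)}|V_\pi|$, taken over a bounded number of diagrams, each of which has a branching vertex.

First let $N\ge2\,q!$, and fix such a diagram, of genus $\gamma$. If $\nu(A)\le2\gamma+1$, the definition of $\cE$ gives
\[
\|h_v\|_A\le N^{(\nu(A)-1)/2}\cE^{1/4}\le N^\gamma\cE^{1/4}.
\]
Lemma \ref{lem:top} and Lemma \ref{lem:val}(i) thus give $N^{-2\gamma}|V_\pi|\le\cE^{1/4}$. If there are two branching vertices $u$ and $v$, Lemma \ref{lem:top} provides suitable neighbours $x\ne v$ and $y\ne u$. Lemma \ref{lem:val}(ii) then gives
\begin{equation}\label{eq:twob}
N^{-2\gamma}|V_\pi|\le\cE^{1/2}.
\end{equation}
If there is exactly one branching vertex, its $d\ge2$ neighbours are leaves, and its order is the sum of theirs. So it carries $f$, its neighbours carry $g$, and $q=dr$. Such diagrams do not contribute if $r\nmid q$ or if one kernel is zero. Since $\cE\le C\Delta_N$ and $\Delta_N\le C$, this proves \eqref{eq:main}.

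The number $\Delta_N$ is itself a sum over diagrams with four vertices. Exactly one branching vertex would now force $q=3r$, which parity excludes. So \eqref{eq:twob} gives the upper bound in \eqref{eq:two}.

Finally let $N<2\,q!$. Apply the diagram formula directly to the moments of the coordinates $F_a$, using the symmetric kernels $\Phi_a$ attached to $f$ and $g$ in the proof of Lemma \ref{lem:var}. These kernels have bounded norms, and $\|\Phi_a\|_A^4\le\Delta_N$ for \emph{every} $A$, by \eqref{eq:Phi}. So Lemma \ref{lem:val} applies with any choice of neighbours. The same case distinction shows that each joint moment of the $F_a$ differs from its Gaussian counterpart by at most $C\Delta_N^\theta$. As $N$ is bounded, \eqref{eq:main} follows.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $p$ be the even one of $q,r$. Take the kernel of order $p$ to be $n^{-1/2}\sum_{i\le n}e_i^{\otimes p}$, with real orthonormal $e_i$, and the other kernel to be zero. Then $\Delta_N\le C/n$. Every diagram on three vertices has value $n^{-1/2}$, and one of them has genus zero. Hence $\E\tr F_N^3\ge n^{-1/2}$, whereas $\E\tr G_N^3=0$. So the exponent $\frac12$ cannot be increased.
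\end{remark}

\begin{remark}
The three symmetry classes of \cite{CL26} correspond to three limit theorems. The semicircular law involves only contractions along initial segments, and needs only mirror symmetry. GUE fluctuations involve all arcs, which cyclic symmetry reduces to initial segments. Gaussian convergence at a fixed size $N\ge2\,q!$ involves all subsets, which full symmetry reduces to initial segments.
\end{remark}

\section{Proof of the Bounds in Theorem \ref{modes}}

\begin{proof}[Proof of Theorem \ref{modes}(a)]
Up to $O(N^{-2})$, the covariance is the sum of $V_\pi$ over the genus zero diagrams that connect a trace with vertices $u_1,u_2$, carrying $f$, to a trace with vertices $w_1,w_2$, carrying $g$. Let $e(\cdot,\cdot)$ count edges. Comparing degrees gives
\[
e(u_1,w_1)=e(u_2,w_2),\qquad e(u_1,w_2)=e(u_2,w_1).
\]
So $w_1$ and $w_2$ are both branching or both leaves. If they are branching, Lemmas \ref{lem:top} and \ref{lem:val}(ii) give $|V_\pi|\le\cE_\infty(g)^{1/2}$.

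If they are leaves, one is attached to $u_1$ and the other to $u_2$, which gives two choices. Call a leg a through leg if it leads to the other trace. In genus zero, the legs between two consecutive through legs are paired among themselves without crossings, and the through legs are matched in reversed cyclic order.

No pair lies within a vertex. So each gap between through legs on the first trace is either empty or consists of nested pairs around one of the two junctions between $u_1$ and $u_2$. Hence, for some $0\le j\le q-r$, the through legs of $u_1$ are $j+1,\dots,j+r$, and every other leg $i$ of $u_1$ is paired with leg $q+1-i$ of $u_2$. The through legs of each $u_i$ meet the legs of its leaf in reverse order. Conversely, each $j$ gives such a diagram.

By mirror symmetry, the value of this diagram is $\|D_j(f,g)\|_2^2$. These diagrams therefore contribute
\[
2\cR_{q,r}(f,g)+2\|D_0(f,g)\|_2^2+2\|D_{q-r}(f,g)\|_2^2 .
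\]
By \eqref{eq:op}, \eqref{eq:k4} and \eqref{eq:km}, each of the last two squared norms is at most $\kappa_4(F)^{1/2}$. The final assertion follows from \eqref{eq:cyc} and \eqref{eq:km}.
\end{proof}

For part (b), view a connected diagram as a ribbon graph with one vertex for each kernel, and call it \emph{planar} if this graph has genus zero. At each vertex, \emph{mark} the corner between the last leg and the first. Call a vertex \emph{open} if these two legs lead to different vertices.

\begin{lemma}\label{lem:planar}
Let $\pi$ be a connected planar diagram with kernels among $f,g$, and suppose that $|V_\pi|>\kappa_4(F)^{1/4}$.

\emph{(i)} If all marks lie in one face, then $\pi$ has two vertices.

\emph{(ii)} If the marks lie in exactly two faces, each of these faces contains at most $K$ marks.
\end{lemma}

\begin{proof}
Suppose that $v$ is open, and let $j<p_v$ be its last leg that leads to the same vertex as leg $1$. No vertex is joined both to $\{1,\dots,j\}$ and to its complement, since this would give two closed curves on the sphere that cross exactly once. By Lemma \ref{lem:val}(i), \eqref{eq:k4} and \eqref{eq:km}, we get $|V_\pi|\le\kappa_4(F)^{1/4}$. So no vertex is open.

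If $v$ is branching, its first and last legs thus lead to the same vertex $v'$, and these two edges form a Jordan curve $\mathcal C_v$. Call the side that contains the mark of $v$ the outside. All other edges at $v$ start inside. Hence every neighbour of $v$ other than $v'$ lies strictly inside, together with its mark, and there is at least one such neighbour. So a branching vertex forces two marked faces. This proves (i).

For (ii) we may assume that there are at least three vertices. Colour each vertex according to the face that contains its mark. For branching $v$, the two marked faces lie on opposite sides of $\mathcal C_v$. So the vertices strictly outside $\mathcal C_v$ have the colour of $v$, and those strictly inside have the other colour. In particular:
\begin{equation}\label{eq:star}
\text{every neighbour of $v$ other than $v'$ has the colour opposite to that of $v$.}
\end{equation}

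We claim that if $u\ne w$ are branching and have the same colour, then $w=u'$. If not, $w$ lies strictly outside $\mathcal C_u$. Take a neighbour $z$ of $u$ strictly inside $\mathcal C_u$. It has the opposite colour and is not adjacent to $w$, so it lies strictly inside $\mathcal C_w$. Its neighbour $u$ therefore lies inside or on $\mathcal C_w$, and the colour of $u$ forces $u=w'$. Then $w$ is a neighbour of $u$, which contradicts \eqref{eq:star}. This proves the claim. Thus each colour has at most two branching vertices, and if it has two, say $u$ and $w$, then $u'=w$ and $w'=u$.

If only one order occurs, a leaf would use all the legs of its neighbour. So every vertex is branching, and each colour has at most two vertices. This settles the case where one kernel is zero.

In general, every leaf has order $r$ and is attached to a branching vertex of order $q$. Put $s=\lfloor(q-2)/r\rfloor$. Fix a colour, red, and call the other one blue. There are three cases.

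\emph{Two red branching vertices $u,w$.} Suppose that some vertex lies strictly outside $\mathcal C_u$. By connectedness, some such vertex is adjacent to $u$ or $w$. It is red, contrary to \eqref{eq:star}. So there are exactly two red vertices.

\emph{One red branching vertex $u$.} If no vertex lies strictly outside $\mathcal C_u$, there are at most two red vertices. Otherwise the vertices strictly outside are red leaves, and they can only be attached to $u'$. Then $u'$ is branching, hence blue. Two of its legs lead to $u$, so it has at most $s$ leaves. There are at most $s+1$ red vertices.

\emph{No red branching vertex.} All red vertices are leaves attached to blue branching vertices. A branching vertex $v$ has at most $s$ leaves other than $v'$. This gives at most $s+1$ red vertices if there is one blue branching vertex, and at most $2s$ if there are two.

In every case the number is at most $\max\{2,2s\}=K$.
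\end{proof}

\begin{proof}[Proof of \eqref{eq:modes}]
By \eqref{eq:genus}, Proposition \ref{cmss} applies to $F_N$ for fixed kernels. Consider the joint cumulant of $n$ entries whose indices form $d$ disjoint cycles, where $d=1$ or $2$. By \eqref{eq:wick} it is a sum over connected diagrams.

Matrix indices propagate along the faces, and the external indices sit at the marked corners. So $w_\pi\ne0$ exactly when the marks of each index cycle lie, in the prescribed order, on a face of their own. Each unmarked face then contributes a factor $N$, and each edge a factor $N^{-1}$. By Euler's formula, $w_\pi=N^{2-2\gamma-n-d}$, where $\gamma$ is the genus of the ribbon graph.

It follows that $\kappa_k$ is a sum of values of planar diagrams with all $k$ marks in one face. Likewise $\kappa_{k,l}$ is a sum of values of planar diagrams with $k$ marks in one face and $l$ in another. All these numbers are bounded, $\kappa_1=0$ and $\kappa_2=1$. Lemma \ref{lem:planar} gives
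\begin{equation}\label{eq:small}
\kappa_k=O(\kappa_4(F)^{1/4})\quad(k\ge3),\qquad
\kappa_{k,l}=O(\kappa_4(F)^{1/4})\quad(\max(k,l)>K).
\end{equation}

The limit of $\Cov(\Tr T_k(F_N),\Tr T_l(F_N))$ is a polynomial in the $\kappa_i$ and $\kappa_{i,j}$. By \eqref{eq:small}, replacing $\kappa_i$ by $\delta_{i2}$ changes it by $O(\kappa_4(F)^{1/4})$. After this replacement, $\mathcal G(z+z^{-1})=z$ for small $z$. The terms in Proposition \ref{cmss} that contain no $\kappa_{i,j}$ then give the GUE covariance $k\delta_{kl}$. Since $T_k(z+z^{-1})=z^k+z^{-k}$, the coefficient of $x^{-1}$ in $T_k(x)\mathcal G'(x)\mathcal G(x)^{i-1}$ is $-\delta_{ik}$. So the other terms give $\kappa_{k,l}$. For all $k,l\ge1$ we obtain
\begin{equation}\label{eq:cov}
\Cov\big(\Tr T_k(F_N),\Tr T_l(F_N)\big)=k\delta_{kl}+\kappa_{k,l}+O\big(\kappa_4(F)^{1/4}+N^{-2}\big).
\end{equation}
The second part of \eqref{eq:small} completes the proof.
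\end{proof}

\section{From Polynomials to $C^1$ Test Functions}

The extension rests on a variance bound that is uniform in the kernels. The comparison of moments in its proof follows an idea of Haagerup and Thorbj\o rnsen \cite{HT99} and Pisier \cite{Pis14}.

\begin{proposition}\label{poincare}
For every admissible $\varphi$ and every $N$,
\[
\Var\Tr\varphi(F_N)\le C\big(\E\tr\varphi'(F_N)^4\big)^{1/2},
\]
where $C$ depends only on $q$ and $r$.
\end{proposition}

\begin{proof}
Let $D$ be the Malliavin derivative, and let $\Gamma_F=(\langle DF_a,DF_b\rangle)_{a,b\le N^2}$. The gradient of $A\mapsto\Tr\varphi(A)$ is $\varphi'(A)$. The Gaussian Poincar\'e inequality \cite{NP12} therefore gives
\[
\Var\Tr\varphi(F_N)\le\E\big[\|N\Gamma_F\|_{\op}\tr\varphi'(F_N)^2\big].
\]
With the analogous notation, $\|\Gamma_F\|_{\op}\le2\|\Gamma_X\|_{\op}+2\|\Gamma_Y\|_{\op}$. By Cauchy--Schwarz it suffices to prove $\E\|N\Gamma_X\|_{\op}^2\le C$, since the proof for $Y$ is the same.

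Expand $\E\Tr\Gamma_X^\ell$. Each inner product joins one leg of a copy of $f$ to one leg of another copy, and the expectation pairs the remaining legs. By \eqref{eq:flip}, the sum over the basis indices is always a power of $N$. Thus
\[
\E\Tr\Gamma_X^\ell=\sum_\pi w'_\pi V_\pi ,
\]
where $\pi$ runs over diagrams on $2\ell$ copies of $f$, and the weights $w'_\pi\ge0$ do not depend on $f$. We have $|V_\pi|\le1$, and all values equal $1$ for $f_0=1_{[0,1]^q}$. Hence $\E\Tr\Gamma_X^\ell\le\E\Tr\Gamma_0^\ell$, where $\Gamma_0$ is the matrix attached to $f_0$.

The matrix $I_q^N(f_0)$ is the Wick-ordered power of $H$. By \eqref{eq:flip}, it is a signed sum of a bounded number of terms $N^{-2j}H^{k_0}\prod_i\tr H^{k_i}$, with $j\ge0$ and total degree at most $q$. Let $J$ be its differential with respect to $H$, acting on Hermitian matrices with the Hilbert--Schmidt norm. Using $|\tr(AB)|\le N^{-1/2}\|A\|_{\op}\|B\|_{\mathrm{HS}}$ and $\|A\|_{\mathrm{HS}}\le N^{1/2}\|A\|_{\op}$, we get
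\[
\|J\|_{\op}\le C(1+\|H\|_{\op})^{q-1}.
\]
Moreover $N\Gamma_0=JJ^*$. Gaussian concentration gives $(\E\|H\|_{\op}^t)^{1/t}\le C(1+\sqrt{t/N})$ for $t\ge1$. Taking $\ell=2N$, we conclude that
\[
\E\|N\Gamma_X\|_{\op}^2\le\big(\E\Tr(N\Gamma_0)^{2N}\big)^{1/N}\le\big(N^2\,\E\|J\|_{\op}^{4N}\big)^{1/N}\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Since $\Var\Tr G_N^2=2+O(N^{-2})$, statement 1 means that $\Delta_{N_n}\to0$. Also $\cE_N=\cE_\infty+O(N^{-2})$. So \eqref{eq:two} shows that statements 1 and 3 are equivalent.

Let $h$ be $f_n$ or $g_n$, of order $p$. Up to taking complements, a set with one arc is either an initial segment or an internal interval $A=\{j+1,\dots,j+s\}$ with $1\le j\le p-s-1$. By \eqref{eq:k4} and \eqref{eq:km}, the norms along all initial segments tend to zero if and only if $\kappa_4(F^{(n)})\to0$.

For an internal interval, $D_j(h,h')$ is the image of $\overline{h'}$ under the transpose of $h_A$. So $\|D_j(h,h')\|_2\le\|h\|_A$ when $\|h'\|_2=1$. Conversely, every unit vector can be written as $h_1+ih_2$, with $h_1,h_2$ mirror symmetric and $\|h_1\|_2^2+\|h_2\|_2^2=1$. With \eqref{eq:op}, this gives
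\[
\|h\|_A^4\le\|h_A\|_{\op}^2\le2\cR^*(h).
\]
Thus statements 3 and 4 are equivalent. The assertion on cyclic kernels follows from \eqref{eq:cyc} and \eqref{eq:km}.

If statement 2 holds, then $\Tr\mathbf F_n^2-\E\Tr\mathbf F_n^2$ converges in law to $\mathcal N(0,2)$. Its fourth moment is bounded by \eqref{eq:genus}, so statement 1 follows.

Now assume statement 1. For polynomial $\varphi$, the variance converges to the stated limit by \eqref{eq:main} and \eqref{eq:gauss}. The cumulants of order $m\ge3$ are $O(N_n^{2-m})$. This proves statement 2 for polynomials.

Let $\mathrm{sc}$ denote the standard semicircular law. By statement 4, \cite{KM25} and \eqref{eq:genus}, the mean spectral measure of $\mathbf F_n$ converges to $\mathrm{sc}$ in moments. Hence it also converges against continuous functions of polynomial growth. For admissible $\varphi$, choose polynomials $P_j$ with $P_j'\to\varphi'$ uniformly on $[-2,2]$. By Proposition \ref{poincare},
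\[
\limsup_{n\to\infty}\Var\Tr(\varphi-P_j)(\mathbf F_n)\le C\|\varphi'-P_j'\|_{L^4(\mathrm{sc})}^2\xrightarrow[j\to\infty]{}0 .
\]
The limiting variances converge as well, because $\sum_kk^2\hat\psi_k^2=\|\psi'\|_{L^2(\mathrm{sc})}^2$ for every admissible $\psi$. This proves statement 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:high}]
For polynomial $\varphi$, use \eqref{eq:modes} and the vanishing of the higher cumulants. In general, repeat the preceding approximation, which used only $\kappa_4(F^{(n)})\to0$, after removing from each $P_j$ its components along $T_1,\dots,T_K$. These components tend to zero as $j\to\infty$.
\end{proof}

It remains to prove the last assertion of Theorem \ref{modes}. The first family below is, for $q=3$, the counterexample of Bourguin and Campese \cite[Remark 3.9]{BC17} to a bound on a free Stein kernel. The second is an adaptation of it.

\begin{example}\label{ex}
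Let $q\ge3$, and let $e_1,e_2,\dots,e_1',e_2',\dots$ be nonnegative orthonormal functions. First take $g_n=0$ and
\[
f_n=n^{-1/2}\sum_{i\le n}e_i\otimes(e_1')^{\otimes(q-2)}\otimes e_i .
\]
Then $\kappa_4(F^{(n)})=(q-1)/n$, while $\cE_\infty(f_n)\ge\|f_n\|_{\{2\}}^4=1$. By \eqref{eq:two}, the variance of $\Tr T_2(F_N)$ stays away from $2$ for large $N$, uniformly in $n$. So \eqref{eq:modes} fails for $k=l=2$, and the free fourth-moment condition does not imply GUE fluctuations.

Next suppose that $s=\lfloor(q-2)/r\rfloor\ge1$, so that $K=2s$, and put $t=q-sr-1\ge1$. Take
\[
g_n=(2n)^{-1/2}\sum_{i\le n}(e_i')^{\otimes r},\qquad
f_n=\lambda n^{-1/2}\sum_{i\le n}\big(e_i\otimes g_n^{\otimes s}\otimes e_i^{\otimes t}+e_i^{\otimes t}\otimes g_n^{\otimes s}\otimes e_i\big),
\]
where $\lambda>0$, independent of $n$, is chosen so that $\|f_n\|_2^2=\frac12$. Both kernels are mirror symmetric. For every initial segment $A$, the operator $(f_n)_A$ is an orthogonal sum of $n$ equivalent blocks, and the same holds for $g_n$. By \eqref{eq:k4} and \eqref{eq:km}, $\kappa_4(F^{(n)})\to0$. On the other hand, $\|D_1(f_n,g_n)\|_2$ is bounded below, and hence so is $\cR_{q,r}(f_n,g_n)$.

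Consider a diagram with two vertices carrying $f_n$. Join leg $i$ of the first to leg $q+1-i$ of the second for every $i\notin\{2,\dots,sr+1\}$. Attach $s$ leaves carrying $g_n$ to the remaining legs of each vertex, in consecutive blocks matched in reverse order. This diagram is planar. The marks of the two copies of $f_n$ lie in one face, and those of the $2s$ leaves lie in another. Its value is
\[
\|D_1(f_n,g_n^{\otimes s})\|_2^2\ge\lambda^24^{-s}.
\]
All diagrams have nonnegative value, so $\kappa_{2,2s}\ge\lambda^24^{-s}$ for every $n$. By \eqref{eq:cov}, the bound \eqref{eq:modes} fails for $(k,l)=(2,K)$.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{BKS25} A. Basse-O'Connor, D. Kramer-Bang and C. Svendsen, Fourth-moment theorems for sums of multiple integrals, arXiv:2502.03596.
\bibitem{BC17} S. Bourguin and S. Campese, Free quantitative fourth moment theorems on Wigner space, arXiv:1701.05414.
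\bibitem{CD01} T. Cabanal-Duvillard, Fluctuations de la loi empirique de grandes matrices al\'eatoires, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001).
\bibitem{Ceb21} G. C\'ebron, A quantitative fourth moment theorem in free probability theory, \emph{Adv. Math.} 380 (2021), 107579.
\bibitem{CL26} Z. Chen and X.-D. Li, Fourth-moment theorems for sums of multiple Wigner integrals, arXiv:2611.11415.
\bibitem{CMSS07} B. Collins, J. A. Mingo, P. \'Sniady and R. Speicher, Second order freeness and fluctuations of random matrices III. Higher order freeness and free cumulants, \emph{Doc. Math.} 12 (2007); arXiv:math/0606431.
\bibitem{CN26} B. Collins and M. Nagatsu, Smooth multi-trace statistics of classical ensembles: large $N$ expansions, cumulants, and matrix integrals, arXiv:2602.04614.
\bibitem{Gui02} A. Guionnet, Large deviations upper bounds and central limit theorems for non-commutative functionals of Gaussian large random matrices, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002).
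\bibitem{HT99} U. Haagerup and S. Thorbj\o rnsen, Random matrices and $K$-theory for exact $C^*$-algebras, \emph{Doc. Math.} 4 (1999).
\bibitem{Joh98} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998).
\bibitem{KM25} T. Kemp and A. Miyagawa, Double $q$-Wigner chaos and the fourth moment, arXiv:2511.20875.
\bibitem{KNPS12} T. Kemp, I. Nourdin, G. Peccati and R. Speicher, Wigner chaos and the fourth moment, \emph{Ann. Probab.} 40 (2012), 1577--1635.
\bibitem{MS06} J. A. Mingo and R. Speicher, Second order freeness and fluctuations of random matrices I. Gaussian and Wishart matrices and cyclic Fock spaces, \emph{J. Funct. Anal.} 235 (2006).
\bibitem{MS17} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{NP12} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.
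\bibitem{NR14} I. Nourdin and J. Rosi\'nski, Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws, \emph{Ann. Probab.} 42 (2014), 497--526.
\bibitem{NP05} D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} 33 (2005), 177--193.
\bibitem{PT05} G. Peccati and C. A. Tudor, Gaussian limits for vector-valued multiple stochastic integrals, \emph{S\'eminaire de Probabilit\'es XXXVIII}, Springer, 2005.
\bibitem{Pis14} G. Pisier, Random matrices and subexponential operator spaces, \emph{Israel J. Math.} 203 (2014).
\end{thebibliography}

\end{document}
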